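# Oriented Networks with a Differentially Private Bi-degree Sequence: A Logarithmic Barrier for Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan (2021) releases the bi-degree sequence of a directed network with Laplace noise and then denoises it by an exact $L_1$ projection onto the graphical bi-degree sequences. We determine how far this projection can be carried when the network is known to have no mutual edges. For every integer input on $n$ nodes, we construct in polynomial time a graph without mutual edges whose bi-degree sequence is within $O(\log n)$ of the smallest possible distance from the input. Conversely, for some constant $c>0$ it is NP-hard to tell distance zero from distance greater than $c\log n$. The order $\log n$ is therefore optimal for polynomial-time denoising in the worst case, unless P = NP. The hardness result extends to the sufficient statistic of the $p_1$ model. Without any complexity assumption, the largest distance from an integer point of the convex hull of the realizable sequences to a realizable sequence has exact order $\log n$. It is zero when mutual edges are allowed.

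## 1 Introduction

The degrees of a network can be sensitive even when its edges are withheld. A standard remedy is to add noise calibrated to differential privacy [Dwork et al. (2006)]. The noisy degrees are rarely the degrees of any graph, so a curator who wants to publish a synthetic network has to denoise them.

Hay et al. (2009) post-process a noisy degree partition by least squares. Karwa and Slavković (2016) observe that, under discrete Laplace noise, the maximum likelihood estimate of a degree sequence is an $L_1$ projection. They compute it by a modified Havel–Hakimi algorithm and suggest carrying the method to other classes of graphs. Yan (2021, Theorem 3) carries it to directed graphs.

The graphs allowed in Yan's projection may contain both $i\to j$ and $j\to i$. In many directed networks this cannot happen. Examples are records of who first infected whom, who recruited whom, and who won a single contest. A valid synthetic network must then be *oriented*, meaning that it has no mutual edges. The same constraint arises in the $p_1$ model of Holland and Leinhardt (1981), whose sufficient statistic adds the number of mutual pairs to the bi-degree sequence.

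Several neighboring problems are known to be hard to solve exactly. Pálvölgyi (2009) proves NP-completeness for partially orienting a given graph with prescribed degrees. Dürr, Guiñez and Matamala (2012) prove it for three-coloring a grid with prescribed row and column counts. Jiang, Zhang and Towsley (2015) show that maximizing the number of mutual pairs for a given bi-degree sequence is NP-hard. These results do not say how large a degree error must be tolerated. On the positive side, rounding in the manner of Beck and Fiala (1981) bounds the error in each constraint by a constant [e.g., Hajdu and Tijdeman (2012)]. This gives an additive $L_1$ error of order $n$, and we know of no better published bound for oriented graphs.

This paper shows that the right order is $\log n$. There are three results. First, a deterministic polynomial-time algorithm finds an oriented graph within $O(\log n)$ of the optimum for every integer input. Second, we give explicit integer bi-sequences that are averages of bi-degree sequences of oriented graphs, and yet are at distance of order $\log n$ from every such sequence. Third, guaranteeing an additive error of $c\log n$ is NP-hard, both for oriented graphs and for the $p_1$ statistic. The hard inputs are already graphical in Yan's sense.

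The proofs build on several earlier ideas. Grouping and halving at constant cost per round follows Karmarkar and Karp (1982) and Bohus (1990). The groups are arranged by the argument of Draganić et al. (2021) for powers of paths in tournaments. The lower bounds start from the three permutations of Newman, Neiman and Nikolov (2012), and our potential function is close to the martingale used by Franks (2018). Eisenbrand, Pálvölgyi and Rothvoß (2013) connected such permutations with additive rounding errors in bin packing.

Section 2 sets up the denoising problem. Section 3 presents the algorithm, Section 4 presents the lower bounds, and Section 5 discusses what remains open. The proofs are in the appendices.

## 2 Denoising a differentially private bi-degree sequence

Let $G$ be a directed graph on the nodes $1,\dots,n$, where $n\ge2$, without loops or repeated edges. Its bi-degree sequence $d(G)=(d^+,d^-)\in\mathbb Z^{2n}$ lists the out-degrees and the in-degrees. For a set $K$, write $\operatorname{dist}(z,K)=\min_{d\in K}\|z-d\|_1$.

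### 2.1 The released bi-sequence

A mechanism is $\epsilon_n$-edge differentially private if adding or deleting one edge changes the probability of every output event by a factor of at most $e^{\epsilon_n}$. Yan's mechanism adds independent noise to the entries of $d(G)$, with probability proportional to $e^{-\epsilon_n|u|/2}$ at each integer $u$. Call the result $z$. Anything computed from $z$ keeps the privacy guarantee.

Every $z\in\mathbb Z^{2n}$ has positive probability, and the likelihood of $d$ is proportional to
$$\exp(-\epsilon_n\|z-d\|_1/2). \tag{1}$$

### 2.2 Projection onto oriented graphs

Let $B_n$ be the set of bi-degree sequences of directed graphs, and let $O_n\subseteq B_n$ be the set for oriented graphs. Yan's algorithm is designed to attain $\operatorname{dist}(z,B_n)$. When $G$ is known to be oriented, maximizing (1) means attaining $\operatorname{dist}(z,O_n)$.

**Definition 1.** A *fractional oriented graph* is a matrix $a=(a_{ij})$ with $a_{ii}=0$, $a_{ij}\ge0$ and $a_{ij}+a_{ji}\le1$. Its row and column sums form the vector $d(a)$. The pair $\{i,j\}$ is *integral* if $a_{ij},a_{ji}\in\{0,1\}$, and *fractional* otherwise.

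The vectors $d(a)$ form the convex hull $P_n$ of $O_n$, so $\operatorname{dist}(z,P_n)$ is the value of a linear program. By the integrality of network flows,
$$O_n\subseteq P_n\cap\mathbb Z^{2n}\subseteq \operatorname{conv}(B_n)\cap\mathbb Z^{2n}=B_n. \tag{2}$$

## 3 A denoising algorithm and synthetic oriented graphs

Rounding the linear program pair by pair may disturb the degrees of every node. We instead let each node round its own pairs, in a way that does not increase the total loss. The two ends of a pair may then disagree.

Two opposite disagreements can sometimes be removed by changing four pairs, without changing the degrees that any node has chosen. Because a pair has only three states, this is possible in at least one of the two directions. The resulting tournament lets us pass disagreements along long chains and pay only at their ends. Algorithm 1 gives the outline, and Appendix A specifies each step.

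**Algorithm 1: Denoising $z$ to an oriented graph**

1. Find a fractional oriented graph $a$ minimizing $\|z-d(a)\|_1$.
2. While $a$ has a fractional pair:
   - Make the graph of fractional pairs sparse.
   - Arrange most of these pairs into stars and chains.
   - Let the two ends of each pair round it separately.
   - Settle the disagreements and update $a$.
3. Return the graph $\widehat G$ with adjacency matrix $a$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $n\ge2$ and $z\in\mathbb Z^{2n}$, Algorithm 1 runs in deterministic polynomial time and returns an oriented graph with*
$$\|z-d(\widehat G)\|_1\le \operatorname{dist}(z,P_n)+C\log n\le \operatorname{dist}(z,O_n)+C\log n .$$

On typical outputs of the mechanism, the additive term is negligible compared with the optimum.

**Corollary 1.** *Let $z$ be released from any sequence of oriented graphs, with $\epsilon_n$ bounded above. Then*
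$$\|z-d(\widehat G)\|_1/\operatorname{dist}(z,O_n)=1+O_p\big(\epsilon_n n^{-1/2}\log n\big).$$

**Remark 1.** The constant $C$ supplied by the proof is extremely large. Theorem 1 identifies an order of growth, and we do not propose Algorithm 1 for practical network sizes.

## 4 Lower bounds for denoising

By (2), every integer point in the convex hull of $B_n$ is graphical. The next theorem measures the failure of this property for oriented graphs. Its examples consist of a tournament, a set of nodes that only send edges, and a set of nodes that only receive them. The three parts constrain the partial sums of one integer vector in three different orders.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $n$,*
$$c\log n\le\max_{z\in P_n\cap\mathbb Z^{2n}}\operatorname{dist}(z,O_n)\le C\log n .$$

Theorem 2 shows that the comparison with the linear program in Theorem 1 is sharp. To rule out other algorithms, we turn the example into a test of whether a real number is close to an integer. The test uses the coprime bases 3 and 5. We then apply it to each variable of a satisfiability problem.

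**Theorem 3.** *There is an absolute constant $c>0$ such that it is NP-hard, given $z\in P_n\cap\mathbb Z^{2n}$, to distinguish*
$$z\in O_n\qquad\text{from}\qquad \operatorname{dist}(z,O_n)>c\log n .$$
*Hence, unless P = NP, no deterministic polynomial-time algorithm returns for every $z\in\mathbb Z^{2n}$ a sequence $\hat d\in O_n$ with $\|z-\hat d\|_1\le\operatorname{dist}(z,O_n)+c\log n$.*

**Remark 2.** By (1), Algorithm 1 attains at least a fraction $n^{-C\epsilon_n/2}$ of the maximum likelihood. Guaranteeing a fraction $n^{-c\epsilon_n/2}$ on all inputs is NP-hard.

Let $M(G)$ be the number of mutual pairs of $G$. Let $B_n^{(1)}$ be the set of values of the $p_1$ statistic $(d(G),M(G))$ over all directed graphs.

**Corollary 2.** *With $c$ as in Theorem 3, both of the following are NP-hard.*

*(i) Distinguishing integer vectors in $B_n^{(1)}$ from those at distance more than $(c/2)\log n$ from it.*

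*(ii) Given $z\in B_n$, distinguishing whether some realization of $z$ has no mutual pair or every realization has more than $(c/2)\log n$ of them.*

**Remark 3.** These lower bounds concern worst-case inputs. They do not assert hardness for typical noise, and they do not affect the estimator that Yan computes from $z$ without denoising.

## 5 Discussion

Forbidding mutual edges changes the best worst-case additive error of polynomial-time denoising from zero to order $\log n$, assuming P $\ne$ NP. The gap between the denoising problem and its linear relaxation has the same order unconditionally.

For the full $p_1$ statistic we have proved only the lower bound. A pair then has four states, and Lemma 1(i) below uses the fact that there are three. It also remains open whether a simple algorithm attains the logarithmic order with a small constant, and whether exact projection is tractable with high probability over the noise for every underlying graph.

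## Appendix A: Proof of Theorem 1

Fix $z$ and write $\ell(a)=\|z-d(a)\|_1$. An ordered pair $e=(i,j)$ has three *states*, coded $1,-1,0$ for $i\to j$, $j\to i$ and no edge. A fractional oriented graph gives $e$ a probability distribution $x_e$ on these states. We call $i$ the first end of $e$ and $j$ the second end. A *conflict* $(p,q)$ at $e$ means that the first end proposes state $p$ and the second end proposes state $q\ne p$.

### A.1 Exchanges and chains

Let $e=(i,j)$ and $f=(i',j')$ involve four distinct nodes. Suppose that their *cross pairs* $(i,j')$ and $(i',j)$ are integral, with states $u$ and $w$. For fixed states $p\ne q$, write $e\Rightarrow f$ if $\{p,u\}\cap\{q,w\}\ne\emptyset$.

**Lemma 1.** *(i) At least one of $e\Rightarrow f$ and $f\Rightarrow e$ holds.*

*(ii) Suppose that $e\Rightarrow f$, that $e$ has conflict $(p,q)$, and that $f$ has conflict $(q,p)$. Then states can be assigned to $e$, $f$ and the cross pairs so that each of the four nodes receives the degrees given by its own proposal and its old cross pair.*

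*Proof.* The relation $e\Rightarrow f$ says that $u=q$, $w=p$ or $u=w$. The relation $f\Rightarrow e$ says that $w=q$, $u=p$ or $u=w$. If both failed, $p,q,u,w$ would be four different states. This proves (i).

For (ii), nodes $i$ and $j'$ each require the multiset of states $\{p,u\}$, while $i'$ and $j$ each require $\{q,w\}$. Write these multisets as $\{s,u'\}$ and $\{s,w'\}$. Give state $s$ to $e$ and $f$, state $u'$ to $(i,j')$, and state $w'$ to $(i',j)$. ∎

The next lemma is a variant of Theorem 1 of Draganić et al. (2021). We repeat their argument to show that it is algorithmic.

**Lemma 2.** *Fix a positive integer $g$ and put $w=20g2^{4g}$. In a tournament on $u$ vertices, one can find in polynomial time disjoint $g$-sets $U_1,\dots,U_r$, with $r\ge u/(5w)-2$, such that every vertex of $U_t$ beats every vertex of $U_{t+1}$.*

*Proof.* Order the vertices, and move a single vertex whenever this increases the number of forward edges. After at most $u^2$ moves, each vertex beats at least half of every interval that starts immediately after it. Cut the order into windows of length $w$.

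Let $A$ consist of $4g$ vertices in one window, and suppose that five full windows follow. Each vertex of $A$ beats at least $2w$ vertices in those five windows. One of them therefore receives at least $8gw/5$ edges from $A$. At least $w/5=4g2^{4g}$ of its vertices are then beaten by $g$ or more vertices of $A$. Among them is a set $A'$ of $4g$ vertices having the same in-neighbors in $A$.

Output $g$ of these in-neighbors as the next set $U_t$, and continue with $A'$. Starting in the first window gives the stated bound on $r$. ∎

### A.2 One round

**Lemma 3.** *There is an absolute constant $C'$ with the following property. From a rational fractional oriented graph $a$ with $m$ fractional pairs, one can compute in polynomial time a fractional oriented graph $a'$ with at most $m/2$ fractional pairs and $\ell(a')\le\ell(a)+C'$.*

*Proof.* Put $g=2^{17}$. The constants $m_0\ge g$, $C_0$, $C_1$ and $\delta>0$ below depend only on $g$. If $m<m_0$, round arbitrarily at cost at most $4m_0$. Assume now that $m\ge m_0$.

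**Step 1: sparsity.** Keep the integral pairs fixed, and confine each degree between the floor and the ceiling of its present value. Since $z$ is integral, $\ell$ is affine on the resulting polytope. Replace $a$ by a vertex minimizing $\ell$, and let $F$ be its set of fractional pairs. Then $|F|\le m$.

Any $u$ nodes span at most $2u$ pairs of $F$. Otherwise some nonzero perturbation of those pairs, feasible with both signs, would preserve all $2u$ degrees. Every subgraph of $F$ thus has a node of degree at most four, and we can properly color the nodes of $F$ with five colors.

**Step 2: grouping.** While some node lies in at least $g$ remaining pairs of $F$, remove $g$ of them as a *star* with that node as their first end. The remaining set $F'$ has maximum degree less than $g$. Choose first ends in $F'$ arbitrarily.

Put $\gamma=1+1/g$ and $H=\lceil\log_\gamma m\rceil$. Treat the three *types* $p<q$ in turn. For a given type, let $\mu_e=x_e(p)x_e(q)$ and divide $F'$ into the classes
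$$F_h=\{e\in F':\gamma^{-h-1}<\mu_e\le\gamma^{-h}\},\qquad 0\le h<H,$$
and a remaining *light* class, on which $\mu_e\le1/m$.

From each $F_h$ we extract disjoint *chains*. A chain is a sequence $U_1,\dots,U_r$ of $g$-sets of pairs, with all its pairs node-disjoint, such that $e\Rightarrow f$ for all $e\in U_t$ and $f\in U_{t+1}$. The chain *reserves* the cross pairs of all such $e$ and $f$. We require that no pair be reserved twice, over all chains and types. Each pair of $F'$ lies in at most three chains, so each node lies in at most $6g^2$ reserved pairs.

Let $Z$ be the part of $F_h$ not yet covered. Greedily choose at least $|Z|/(2g)$ node-disjoint pairs from it. Call two of them incompatible if a fractional or reserved pair joins them. Any $u$ chosen pairs have at most $(4+6g^2)u$ incompatibilities. A greedy choice therefore retains a mutually compatible subset containing a fraction at least $1/(9+12g^2)$ of them.

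On this subset, $\Rightarrow$ contains a tournament by Lemma 1(i). If $|Z|\ge C_0$, Lemma 2 gives a chain covering at least $\delta|Z|$ pairs. Its cross pairs are integral, distinct and not yet reserved. After at most $C_1$ chains, at most $C_0+|F_h|/g$ pairs of $F_h$ remain uncovered.

Mark one pair in each set of each chain. Let $\mathcal U$ consist of the stars and, for each type, the light class, the chain sets, and the singletons of the marked and uncovered pairs. If $m_0$ is large enough,
$$|\mathcal U|\le 10m/g+3+3C_0H\le 11m/g .$$

**Step 3: separate rounding.** For $e\in F$, let the first and second ends propose distributions $y_e$ and $y'_e$, both initially equal to $x_e$. The *proposed degrees* of a node are computed from its own proposals and its integral pairs.

Let $Q_i$ be the polytope of proposals of node $i$ whose two proposed degrees lie between the floors and ceilings of $d_i^\pm(a)$. It is a transportation polytope with integer bounds, so its vertices are integral. We keep the proposals of each node $i$ in $Q_i$, keep the loss of the proposed degrees equal to $\ell(a)$, and keep
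$$\sum_{e\in U}y_e(p)y'_e(q)=\sum_{e\in U}x_e(p)x_e(q)\qquad\text{for all }U\in\mathcal U\text{ and all states }p,q. \tag{3}$$

Process the five colors in turn, varying only the proposals of nodes of the current color. No pair of $F$ has both ends of this color. Hence (3) and the loss condition are at most $9|\mathcal U|+1$ linear equations on the product of the corresponding $Q_i$. Move to a vertex of the feasible set. The smallest face of the product containing it has dimension at most $9|\mathcal U|+1$.

If a point of $Q_i$ has $u\ge1$ nonintegral proposals, its smallest face has dimension at least $\max(1,u-2)\ge u/3$. Call a pair *loose* if either of its final proposals is nonintegral. The number of loose pairs is at most
$$15(9|\mathcal U|+1)\le1500m/g. \tag{4}$$
By (3), marked and uncovered pairs still have $y_e=y'_e=x_e$. In particular they are loose.

**Step 4: settling conflicts.** Split each $e\in F$ into portions labeled $(p,q)$, of mass $y_e(p)y'_e(q)$. We define $a'$ by giving each portion a state, subdividing portions when needed. We track how far the resulting degrees are from the proposed ones.

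A portion $(p,p)$ gets state $p$. In a star, every portion gets the state proposed by its second end. This does not change the degrees of the center, since (3) gives $\sum_Uy_e=\sum_Uy'_e$.

Now fix a type $p<q$. Equal masses of $(p,q)$ and $(q,p)$ on the same pair *cancel*: give one of them state $p$ and the other state $q$. This settles the conflicts of this type on uncovered pairs at no cost. The conflicts of this type on the light class have total mass at most 2 by (3). Set them aside.

Consider a chain in $F_h$ and put $\tau=\gamma^{-h-1}$. By (3), each $U_t$ carries equal masses of $(p,q)$ and $(q,p)$, lying between $g\tau$ and $(g+1)\tau$. Its marked pair carries more than $\tau$ of each. Cancel the excess there, leaving exactly $g\tau$ of each in $U_t$.

Match the $(p,q)$ mass of $U_t$ with the $(q,p)$ mass of $U_{t+1}$. If mass $\omega\le1$ is matched between $e$ and $f$, apply Lemma 1(ii) to these portions and to a portion $\omega$ of each cross pair. This costs nothing, and no cross pair is used twice. Set aside the mass $2g\tau$ left at the two ends of the chain.

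Give every portion that was set aside the state proposed by its second end. Each unit of such mass changes the degrees by at most 2 in $L_1$. Since $\sum_{h\ge0}\gamma^{-h-1}=g$,
$$\ell(a')\le\ell(a)+6(2+2g^2C_1).$$

**Step 5: counting fractional pairs.** We choose the matching between $U_t$ and $U_{t+1}$ as follows. Let $u$ be the number of loose pairs in their union. A pair that is not loose consists of a single portion of mass one. Match such unit conflicts one to one for as long as possible. These exchanges leave all four pairs integral.

The remaining mass on one side now lies on loose pairs, so it is at most $u$. Hence at most $u$ unit conflicts on pairs that are not loose remain. Match the rest greedily, exhausting at least one pair at each step. This takes at most $2u$ exchanges. Apart from loose pairs, it makes at most $u$ pairs of the chain and $4u$ cross pairs fractional.

A loose pair is counted in this way at most twice for each type. By (4), the number of fractional pairs of $a'$ is at most $(1+6\cdot5)\,1500m/g<m/2$. ∎

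*Proof of Theorem 1.* Start from a solution of the linear program and apply Lemma 3 at most $2\log_2n+1$ times. Step 1 returns a vertex of a polytope with small integer data, so bit lengths do not accumulate between rounds. ∎

## Appendix B: Proofs of Theorems 2 and 3

For a vector $x$ and a set $P$, write $x(P)=\sum_{q\in P}x_q$.

**Definition 2.** A *prefix system* consists of a finite set $V$, three linear orders on $V$, an integer $\sigma$, and a list of *demands* $x(P)\ge\beta$. In each demand, $\beta$ is an integer and $P$ is a prefix of one of the orders. A *solution* is a vector $x\in[0,1]^V$ with $x(V)=\sigma$ that meets all demands. An *$E$-approximation* is a vector $x\in\mathbb Z^V$ with $x(V)=\sigma$ that misses each demand by at most $E$. Its entries may be arbitrary integers.

### B.1 From prefix systems to bi-degree sequences

**Lemma 4.** *From a prefix system on $N$ elements that has a solution, one can compute in polynomial time an integer vector $z\in P_{3N}$ with the following properties.*

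*(i) If the system has a solution in $\{0,1\}^V$, then $z\in O_{3N}$.*

*(ii) If $\operatorname{dist}(z,O_{3N})=D$, then the system has a $5D$-approximation.*

*Proof.* Add the demands $x(\emptyset)\ge0$ and $x(V)\ge\sigma$ to each order. Let $\beta_j(p)$ be the maximum of $\beta-(|P|-p)_+$ over the demands of order $j$. Every solution has sum at least $\beta_j(p)$ on the first $p$ elements of that order. It follows that $\beta_j(0)=0$ and $\beta_j(N)=\sigma$.

The increments of $\beta_j$ are 0 or 1. Read along order $j$, they form a vector $c_j\in\{0,1\}^V$. The conditions $x(P)\ge c_j(P)$ hold for every solution and are at least as strong as the demands.

Let $\rho_j(q)\in\{1,\dots,N\}$ be the rank of $q$ in order $j$, and put $h_j=\rho_j-c_j$. For each $q\in V$, take a node $q$, a *sender* $q'$ and a *receiver* $q''$, with the following entries of $z$.

| node | $z^+$ | $z^-$ |
|---|---|---|
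| $q$ | $N-1+h_1(q)-h_3(q)$ | $N-h_1(q)+h_2(q)$ |
| $q'$ | $N+1-\rho_2(q)$ | $0$ |
| $q''$ | $0$ | $\rho_3(q)-1$ |

Let $x$ be a solution. The vector $x-c_j$ has entries in $[-1,1]$, nonnegative prefix sums in order $j$, and total zero. Its positive part can therefore be transported forward onto its negative part. Let $w_j(q,r)\in[0,1]$ be the amount sent from $q$ to a later element $r$, chosen integral when $x$ is integral. Define
$$M_j(r,q)=\begin{cases}1,&\rho_j(q)>\rho_j(r),\\ 1-\sum_s w_j(s,r),&q=r,\\ w_j(q,r),&\rho_j(q)<\rho_j(r).\end{cases}$$
These entries lie in $[0,1]$. Row $r$ sums to $N+1-\rho_j(r)$, and column $q$ sums to $h_j(q)+x_q$.

For $q$ before $r$ in order 1, set $a_{qr}=w_1(q,r)$ and $a_{rq}=1-w_1(q,r)$. The out-degree of $q$ within $V$ is then $h_1(q)+x_q-1$. For all $q,r\in V$, set $a_{r'q}=M_2(r,q)$ and $a_{qr''}=1-M_3(r,q)$. Let all other entries be zero. Then $d(a)=z$, which proves that $z\in P_{3N}$ and also proves (i).

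For (ii), let $G$ be oriented with $\|d(G)-z\|_1=D$. Consider the linear function
$$\Phi(d)=\sum_{q\in V}\big(d_q^++d_q^--d_{q'}^+-2d_{q'}^--2d_{q''}^+-d_{q''}^-\big).$$
An edge within $V$ contributes 2. An edge from a sender to $V$, or from $V$ to a receiver, contributes 0. Every other edge contributes at most $-1$, and we call it illegal.

We have $\Phi(z)=N(N-1)$ and $\Phi(d(G))\ge\Phi(z)-2D$. So the illegal edges and the nonadjacent pairs in $V$ number at most $2D$ in total. Delete the former and orient the latter arbitrarily. The new bi-degree sequence $d$ satisfies $\|d-z\|_1\le5D$.

Let $s_q$ be the out-degree of $q$ in the tournament on $V$, and set $x_q=s_q+1-h_1(q)$. Then $x(V)=\sigma$. Let $P$ be a prefix of size $p$. If it is a prefix of order 1, then $s(P)\ge\binom p2$, which says that $x(P)\ge c_1(P)$.

If $P$ is a prefix of order 2, count the edges from senders into $P$:
$$(h_2+x)(P)+(d^--z^-)(P)\ \ge\ \sum_q\big(d^+_{q'}-N+p\big)_+\ \ge\ \rho_2(P)-\sum_q|d_{q'}^+-z_{q'}^+| .$$
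If $P$ is a prefix of order 3, count the edges from $P$ to receivers:
$$Np-(h_3+x)(P)+(d^+-z^+)(P)\ \le\ \sum_q\min(d^-_{q''},p)\ \le\ Np-\rho_3(P)+\sum_q|d^-_{q''}-z^-_{q''}| .$$
In both cases $x(P)\ge c_j(P)-5D$. ∎

### B.2 A test for integrality

Define the digit sets
$$T_3=\{(-1,0,1),(0,1,-1),(1,-1,0)\},$$
$$T_5=\{(-2,0,2),(-1,1,0),(0,2,-2),(1,-2,1),(2,-1,-1)\}.$$
Each digit has coordinate sum zero. In $T_b$, each coordinate takes every integer value from $-(b-1)/2$ to $(b-1)/2$ once.

For $\mathbf b\in\{3,5\}^k$, call $\Omega_{\mathbf b}=T_{b_k}\times\dots\times T_{b_1}$ a *tree*. Its $j$th order is lexicographic in the $j$th coordinates of the digits. When every $b_s=3$, these are the permutations of Newman, Neiman and Nikolov. Write $\langle t\rangle$ for the distance from $t$ to the nearest integer.

**Lemma 5.** *There is an absolute constant $c_0>0$ such that the following hold for every real $t$ and every $k\ge1$.*

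*(i) Suppose that $\langle b_1\cdots b_s t\rangle\ge1/8$ for $0\le s<k$. Let $x$ be an integer vector on $\Omega=\Omega_{\mathbf b}$ with $\big|x(\Omega)-t|\Omega|\big|\le E$, and with $x(P)\ge t|P|-E$ for every prefix $P$ of each order. Then $E\ge c_0k$.*

*(ii) If $\langle t\rangle\ge1/8$, then some $\mathbf b\in\{3,5\}^k$ satisfies the first hypothesis of (i).*

*Proof.* For digits $u,v\in T_b$, put $K_{uv}=\sum_{j}\operatorname{sgn}(u_j-v_j)$. The matrix $K$ is skew-symmetric, and row $u$ sums to $2\sum_ju_j=0$. Modulo 2, it has zero diagonal and ones elsewhere. A principal minor of order $b-1$ is therefore congruent to $b-2$, which is odd. So the kernel of $K$ consists of the constant vectors.

The entries of $Kf$ sum to zero, so $\|Kf\|_\infty\le4\max_u(Kf)_u$. Consequently there is an absolute constant $\Lambda$ such that, with $\bar f$ the mean of $f$,
$$\max_u|f_u-\bar f|\le\Lambda\max_u(Kf)_u\qquad\text{for all }f\in\mathbb R^{T_b}. \tag{5}$$

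Now put $f=t-x$. A *cell of height $s$* is a subset of $\Omega$ obtained by fixing the first $k-s$ digits. It has $b_1\cdots b_s$ elements and is an interval in each order. Let $L_j(C)$ be the set of elements before the cell $C$ in order $j$, and put
$$m(C)=\sum_{j=1}^3\big\{f(L_j(C))+f(L_j(C)\cup C)\big\}.$$
Then $m(C)\le6E$ and $m(\Omega)\ge-3E$. If $C^u$ is the cell obtained from $C$ by fixing the next digit to be $u$, then
$$m(C^u)-m(C)=\sum_vK_{uv}f(C^v).$$

Start with $C_k=\Omega$, and let $C_{s-1}$ be the child of $C_s$ with the largest value of $m$. The gains $g_s=m(C_{s-1})-m(C_s)$ sum to at most $9E$. By (5),
$$|f(C_{s-1})|\le|f(C_s)|/3+\Lambda g_s .$$
Summing over $s$ gives $\sum_{s<k}|f(C_s)|\le(1+27\Lambda)E/2$. Since $x$ is integral, each term on the left is at least $\langle b_1\cdots b_st\rangle\ge1/8$. This proves (i).

For (ii), it suffices by induction to show that $\langle t\rangle\ge1/8$ implies $\max(\langle3t\rangle,\langle5t\rangle)\ge1/8$. Suppose that $|3t-A|<1/8$ and $|5t-B|<1/8$ for integers $A$ and $B$. Then $|5A-3B|<1$, so $5A=3B$ and 3 divides $A$. Hence $\langle t\rangle<1/24$. ∎

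*Proof of Theorem 2.* The upper bound follows from Theorem 1.

For the lower bound, take $V=T_3^k$, $N=3^k$ and $\sigma=(N-1)/2$. Impose $x(P)\ge\lfloor\sigma|P|/N\rfloor$ on all prefixes. The constant vector $\sigma/N$ is a solution, so Lemma 4 gives an integer point $z\in P_{3N}$. Let $D$ be its distance from $O_{3N}$.

A $5D$-approximation satisfies Lemma 5(i) with $t=1/2$ and $E=5D+3/2$. Thus $5D+3/2\ge c_0k$.

For general $n$, take the largest $k$ with $3^{k+1}\le n$ and add nodes with $z^\pm=0$. This does not decrease the distance, because deleting an edge at such a node never increases the loss. ∎

### B.3 Linear constraints as prefix demands

Let $\Omega$ be a set with three linear orders, and let $X_j(p)$ be the sum of $x$ over the first $p$ elements of order $j$. Let $Y(1),\dots,Y(L)$ be further unknowns. A *monotone system* consists of the three families
$$X_1(p)-Y(\psi(p))\ge0,\quad X_2(p)-Y(\psi(p))\ge0,\quad X_3(p)-Y(\psi(p))\le0\qquad(0\le p\le|\Omega|), \tag{6}$$
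together with further families of the form
$$\pm Y(\phi_1(i))\pm\dots\pm Y(\phi_u(i))\ge\beta\qquad(1\le i\le I).$$
The signs and the integer $\beta$ are fixed within a family. All the maps $\psi,\phi_1,\phi_2,\dots$ are nondecreasing. Let $r$ be the total number of $Y$-terms when each family is written once, as displayed.

**Lemma 6.** *Fix $r$. From a monotone system and a positive integer $H$, one can build a prefix system on $2|\Omega|+8rH(L+1)$ elements, in time polynomial in $H$ and the size of the system, with the following properties.*

*(i) If the monotone system is satisfied by $x\in[0,1]^\Omega$ and $Y\in[0,H]^L$, then the prefix system has a solution. It has a 0–1 solution if $x$ and $Y$ are integral.*

*(ii) An $E$-approximation yields integer vectors $x$ and $Y$ that violate each inequality of the monotone system by at most $C_rE$, where $C_r$ depends only on $r$.*

*Proof.* **Blocks.** The block $\Gamma_*$ consists of $\Omega$ and $|\Omega|$ padding elements, and has *target* $|\Omega|$. Each block $\Gamma_s$, for $1\le s\le4r$, is a list of $2H(L+1)$ elements with target $H(L+1)$. The index $s$ is cyclic modulo $4r$. Let $V$ be the union of the blocks and $\sigma$ the sum of the targets. Put
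$$Y_s(i)=(-1)^s\big\{x(\text{first }2Hi\text{ elements of }\Gamma_s)-Hi\big\}.$$

Number the $Y$-terms $o=1,\dots,r$. In term $o$, replace $Y$ by $Y_{4o-2}$ if its sign is positive and by $Y_{4o-3}$ if its sign is negative. For each $s$, add a family called *link $s$*:
$$Y_{s-1}(i)\ge Y_s(i)\qquad(1\le i\le L).$$
By the choice of signs and the monotonicity of the maps, every family now reads either $x(Z_i)\ge\beta_i$ for all $i$, or $x(Z_i)\le\beta_i$ for all $i$. Here the $\beta_i$ are integers, and the sets $Z_i$ are nested and contained in the blocks that the family involves.

**Placement.** Work in the plane $\{\xi\in\mathbb R^3:\xi_1+\xi_2+\xi_3=0\}$. Call $\{\xi_j=\lambda\}$ the line of direction $j$ and level $\lambda$. We place each block at an integer point, and give each family its own line passing through all its blocks.

Place $\Gamma_*$ at the origin, and give the families (6) the three lines of level 0. Give the other original families lines of direction 1 and distinct levels in $\{1,\dots,r-1\}$.

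Suppose that $\Gamma_s$ carries a term of a family whose line has direction $j$ and level $\lambda$. Give links $s$ and $s+1$ the two directions other than $j$, with levels $rs$ and $-rs-\lambda$ respectively. These prescribed pairs of links are separated by the links $4o$. Give each remaining link $s$ the level $rs$, and choose its direction greedily so that consecutive links have different directions.

Place $\Gamma_s$ at the intersection of the lines of links $s$ and $s+1$. Since coordinates sum to zero, a block that carries a term lies on the line of its family. The links have distinct levels, all outside $[0,r-1]$. So different families have different lines. All coordinates are bounded in absolute value by an integer $J$ depending only on $r$.

**Orders and demands.** Order $j$ sorts the elements by the $j$th coordinate of their block. On the line of a family, break ties so that the sets $Z_i$ are initial segments if the family has the sign $\ge$, and final segments if it has the sign $\le$. Break other ties arbitrarily.

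Let $F_j(u)$ be the sum, over the blocks whose $j$th coordinate is at most $u$, of the block total of $x$ minus its target. Demand $F_j(u)\ge0$ for all $j$ and all integers $|u|\le J$. For a family on the line of direction $j$ and level $\lambda$, demand
$$F_j(\lambda-1)+x(Z_i)\ge\beta_i\qquad\text{or}\qquad F_j(\lambda)-x(Z_i)\ge-\beta_i,$$
according to its sign. Each of these is a demand on a prefix.

**Proof of (i).** Put $Y(0)=Y(L+1)=0$. Give the $i$th run of $2H$ elements of $\Gamma_s$ the total $H+(-1)^s\{Y(i)-Y(i-1)\}$, which lies in $[0,2H]$. Give the padding the total $|\Omega|-x(\Omega)$. These totals can be attained with entries in $[0,1]$, and with 0–1 entries in the integral case. Then every block meets its target and every $Y_s$ equals $Y$.

**Proof of (ii).** In the sum $\sum_j\sum_{u=-J}^JF_j(u)$, a block at the point $\xi$ is counted $\sum_j(J+1-\xi_j)=3(J+1)$ times. Since $x(V)=\sigma$, this sum is zero. Each term is at least $-E$, so each term is at most $3(2J+1)E$. Also $F_j$ vanishes outside $[-J,J]$.

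Every family therefore holds up to an error of $(6J+4)E$. The links form a cycle, so any two of the $Y_s$ differ by at most $4r(6J+4)E$ in each entry. Take $Y=Y_1$ and restrict $x$ to $\Omega$. ∎

### B.4 Proof of Theorem 3

We reduce from positive one-in-three satisfiability, which is NP-complete [Schaefer (1978); Garey and Johnson (1979), problem LO4]. An instance has $\nu$ variables and $\mu$ triples $(v_1(e),v_2(e),v_3(e))$. It asks for $t\in\{0,1\}^\nu$ whose entries sum to one on every triple. We may assume that every variable occurs in a triple.

**Construction.** Put $k=\lceil\log_2(\nu+\mu)\rceil$. Let $\Omega$ contain one copy of $\Omega_{\mathbf b}$ for each variable and each $\mathbf b\in\{3,5\}^k$. Its size is $R=\nu8^k$.

All three orders on $\Omega$ list the trees in the same sequence. Within a tree they use, respectively, its first order, its second order, and the *reverse* of its third order. Let $v(p)$ be the variable whose tree occupies position $p$. Let $2^\kappa$ be the least power of two that is at least $2R^2$.

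The list $Y$ consists of unknowns $W(1),\dots,W(\nu R+\nu)$, followed by unknowns $S_l(p)$ for $0\le l\le\kappa$ and $0\le p\le R$, in lexicographic order of $(l,p)$. Over all meaningful indices, impose
$$W(i)\ge0,\qquad W(i+\nu)=W(i),\qquad \sum_{u=1}^3W(\nu e+v_u(e))=2^\kappa, \tag{7}$$
$$S_0(p)=S_0(p-1)+W(\nu p+v(p)),\qquad S_{l-1}(p)=S_l(p)+S_l(p), \tag{8}$$
$$X_1(p)\ge S_\kappa(p),\qquad X_2(p)\ge S_\kappa(p),\qquad X_3(p)\le S_\kappa(p). \tag{9}$$
Thus $W$ repeats a magnified assignment, $S_0$ accumulates it, and the later $S_l$ scale it back by repeated halving.

All index maps are nondecreasing. Writing each equation as two inequalities gives a monotone system with $r=26$. Apply Lemma 6 with $H=2^\kappa R$.

**Exact solutions.** Suppose that $t\in[0,1]^\nu$ sums to one on every triple. Then (7)–(9) hold with $x=t_v$ on the trees of variable $v$ and
$$W(\nu p+v)=2^\kappa t_v,\qquad S_l(p)=2^{\kappa-l}\sum_{i\le p}t_{v(i)} .$$
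These values lie in $[0,H]$. The choice $t\equiv1/3$ is always available, so the prefix system has a solution.

Lemma 4 now gives an integer point $z\in P_n$ with $n=2^{O(k)}$, in time polynomial in $\nu+\mu$. If the instance is satisfiable, then $z\in O_n$ by Lemmas 6(i) and 4(i).

**Approximate solutions.** Let $D=\operatorname{dist}(z,O_n)$. By Lemmas 4(ii) and 6(ii), some integer vectors satisfy (7)–(9) up to an error $E=5C_{26}D$. Suppose that
$$E<\min(1,c_0/5)\,k. \tag{10}$$
We show that the instance is satisfiable.

Put $t_v=2^{-\kappa}W(v)$. By (7), $|W(\nu p+v)-2^\kappa t_v|\le RE$ for $p\le R$. Since $E\le k$ and $R\ge8k$,
$$t_v\ge-\tfrac14,\qquad \Big|\sum_{u=1}^3t_{v_u(e)}-1\Big|\le\frac{(3R+1)E}{2^\kappa}\le\tfrac14 . \tag{11}$$

The halving equations give $|S_\kappa(p)-2^{-\kappa}S_0(p)|\le E$, because their errors form a geometric series. The first equation of (8) accumulates an error of at most $R(R+1)E\le2^\kappa E$. Hence, for $p\le p'$,
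$$\Big|S_\kappa(p')-S_\kappa(p)-\sum_{p<i\le p'}t_{v(i)}\Big|\le3E. \tag{12}$$

At the boundaries of the trees, $X_1=X_2=X_3$. By (9), their common value is within $E$ of $S_\kappa$. Now fix a tree $\Omega'$ of variable $v$. A prefix $P$ of its first or second order is an initial segment of $\Omega'$ in the corresponding order on $\Omega$. A prefix $P$ of its third order is a final segment of $\Omega'$ in the third order on $\Omega$. In all three cases, (9) and (12) give
$$x(P)\ge t_v|P|-5E,\qquad \big|x(\Omega')-t_v|\Omega'|\big|\le5E .$$

Every $\mathbf b$ occurs among the trees of $v$, and $5E<c_0k$. Lemma 5 therefore forces $\langle t_v\rangle<1/8$. Round each $t_v$ to the nearest integer. By (11), the rounded values are nonnegative and sum to exactly one on every triple. They form a satisfying assignment.

For an unsatisfiable instance, (10) must therefore fail. Then $D$ is at least a positive constant times $k$. Since $\log n=O(k)$, we obtain $D>c\log n$ for an absolute constant $c>0$.

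Finally, an algorithm with additive error at most $c\log n$ would return $\|z-\hat d\|_1\le c\log n$ exactly on the satisfiable instances. ∎

## Appendix C: Proofs of the corollaries

*Proof of Corollary 1.* Out-degrees and in-degrees have the same sum in any graph. Hence $\operatorname{dist}(z,O_n)\ge|\zeta|$, where $\zeta=\sum_iz_i^+-\sum_iz_i^-$.

The variable $\zeta$ is a sum of $2n$ independent symmetric discrete Laplace variables. For bounded $\epsilon_n$, each has variance of order $\epsilon_n^{-2}$ and third absolute moment $O(\epsilon_n^{-3})$. By Lyapunov's central limit theorem, $\zeta\neq0$ with probability tending to one and $1/|\zeta|=O_p(\epsilon_nn^{-1/2})$. Theorem 1 completes the proof. ∎

*Proof of Corollary 2.* Deleting one edge from each mutual pair of a directed graph $G$ gives
$$\operatorname{dist}(z,O_n)\le\|z-d(G)\|_1+2M(G).$$
It follows that
$$\tfrac12\operatorname{dist}(z,O_n)\le\operatorname{dist}\big((z,0),B_n^{(1)}\big)\le\operatorname{dist}(z,O_n),$$
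and Theorem 3 gives (i). For (ii), the inputs in Theorem 3 lie in $B_n$ by (2), and every realization $G$ of $z$ has $M(G)\ge\operatorname{dist}(z,O_n)/2$. ∎
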